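# MINIMAX REGRET AGAINST AN ADVERSARIAL EXPERIMENT WHEN THE DECISION PROBLEM IS UNKNOWN: THE WORST-CASE PRICE OF GENERAL-PURPOSE BELIEFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker sees $n$ i.i.d. signals about one of $M$ states, drawn from an unknown member of a class of experiments. Her regret is measured against an oracle who knows the experiment. Che, Li and Luo proposed this game, with a fixed scoring rule, as a way to form general-purpose beliefs. We determine how general-purpose a belief can be. Suppose that every decision problem with unit stakes, taken separately, has minimax regret at most $v\le1$. What regret can one possibly randomised belief rule guarantee in all of them? With two states, the worst case over classes of experiments is $\frac v2\log_3\frac1v+O(v)$. With $M\ge3$ states it is $\min\{1,\sqrt{v\ln M}\}$ up to absolute constants. Both statements hold for every $n$. The upper bounds hold for every prior, and the lower bounds use the uniform prior and large finite signal sets. For two states and likelihood-ratio-ordered experiments, including symmetric binary signals of unknown precision, there is no price: one belief rule is exactly minimax in every two-action problem.

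## 1. Introduction

**The objects.** The state lies in a set $\Theta$ of size $M\ge2$ and has a full-support prior $\mu$. An *experiment* $\pi$ assigns to each state a distribution on a finite signal set. Nature chooses $\pi$ from a nonempty class $\Pi$ with a common signal set, and the decision-maker (DM) sees a sample $x$ of $n$ conditionally i.i.d. signals. Let $P_\pi(x)$ be the probability of $x$ and $q_\pi(x)$ the oracle's posterior.

A *decision problem* is a finite set $A\subset\mathbb R^\Theta$ of payoff vectors, called actions. Its value function and its *stakes* are
$$G_A(q)=\max_{a\in A}\langle a,q\rangle,\qquad \|A\|=\max_{a,a'\in A}\operatorname{osc}(a-a'),$$
where osc is the largest coordinate minus the smallest. A decision rule $\alpha$ maps samples to $\operatorname{conv}A$ and has regret
$$R_A(\alpha,\pi)=\sum_xP_\pi(x)\big[G_A(q_\pi(x))-\langle\alpha(x),q_\pi(x)\rangle\big].$$
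A *belief rule* $b$ assigns to each sample a possibly random belief $b(x)\in\Delta(\Theta)$. Taking a best reply to that belief defines a decision rule $b_A$ in every problem $A$. We compare
$$V=\sup_{\|A\|\le1}\ \min_\alpha\ \sup_{\pi\in\Pi}R_A(\alpha,\pi),\qquad U=\inf_b\ \sup_{\|A\|\le1}\ \sup_{\pi\in\Pi}R_A(b_A,\pi).$$
In $V$ the DM learns her problem before deciding how to read the data. In $U$ she forms a belief first. Always $V\le U$, and both vanish when the experiment is known.

**The sources, and where they stop.** Che, Li and Luo [2] seek one interpretation of the data that serves many decisions. They fix a proper scoring rule, which represents a known portfolio of two-action problems [4], and minimise the worst-case regret of the portfolio. Their leading example has quadratic loss and symmetric binary signals of precision in $[\frac12,1]$. The note [1] certifies the value of that example for $3\le n\le8$ and leaves other losses open.

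A guarantee for a portfolio need not hold for its members, and [1] contains an instance. Its Proposition 3.1 solves the quadratic game with precision restricted to $\{\frac12,1\}$. In that class $U=V\asymp2^{-n}$, yet the worst-case regret of the quadratic minimax rule over two-action problems is at least $\frac12\sqrt V$ (Corollary 3.2). This paper asks when such a square root can be avoided.

**What is proved here.** Let $n\ge1$ and $0<v\le1$ be arbitrary.

(i) *Ordered experiments* (Theorem 3.1). With two states and a likelihood-ratio-ordered class, $U=V$. In the symmetric binary model, for every prior and two-action problem, Nature has an optimal mixture supported on $\frac12$ and one further precision.

(ii) *Two states* (Theorem 4.1). If $V\le v$, then $U\le\frac v2\log_3\frac1v+3v$. Under the uniform prior, some finite class has $V\le v$ and $U\ge\frac v2\log_3\frac1v-2v$.

(iii) *Three or more states* (Theorem 5.1). Always $U\le\min\{1,\sqrt{2V\ln(M+1)}\}$. For every $M\ge3$, under the uniform prior, some finite class has $V\le v$ and $U\ge\kappa\min\{1,\sqrt{v\ln M}\}$, where $\kappa>0$ is absolute.

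The square root is therefore always avoidable with two states, and unavoidable in the worst case with three. The upper bound in (iii) comes from the minimax rule for a smoothed logarithmic score. So from three states on, the fixed-score method of [2] achieves the best worst-case order.

**What is, and is not, new.** The main contributions are both halves of (ii) and the lower bound in (iii). Statement (i) is a short application of monotone decision theory [5], close in spirit to the treatment rules of [6, 7]. The upper bound in (iii) is a standard use of Pinsker's inequality. Section 6 compares the results with work on omniprediction.

**Method.** For (ii), duality expresses the cost of a single belief as a matching between incompatible demands at different thresholds. A scale-invariant kernel charges this matching to the separate problems. An integral inequality with sharp constant $4\ln3$ gives the upper bound, and its equality case dictates the extremal class. For (iii), each ambiguous signal is shared by three experiments whose decision problems no belief satisfies together. A DM who knows the problem can use the curvature of $G_A$ to choose which experiment to serve.

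## 2. Preliminaries

**2.1. Conventions.** Ties between best replies are broken by a fixed ordering of $A$. All results hold for every choice of these orderings. The formula for $G_A$ is used on all of $\mathbb R^\Theta$. We write $\mathrm{TV}(q,b)=\frac12\|q-b\|_1$, and $\lesssim$ hides an absolute constant.

**Lemma 2.1** (the cost of a wrong belief). *If $a$ is a best reply to the belief $b$, then for every $q\in\Delta(\Theta)$,*
$$G_A(q)-\langle a,q\rangle\le\min\big\{\|A\|\,\mathrm{TV}(q,b),\ G_A(q)+G_A(2b-q)-2G_A(b)\big\}.$$

*Proof.* If $a'$ is a best reply to $q$, the left side is at most $\langle a'-a,q-b\rangle$. This gives the first bound. The second follows from $G_A(2b-q)\ge2G_A(b)-\langle a,q\rangle$. □

**2.2. Threshold problems.** For $\Theta=\{0,1\}$, identify a belief with the probability of state 1. In the *threshold problem* $c\in[0,1]$, acting pays $\theta-c$ and abstaining pays 0, so the stakes are 1. A *test* $\phi$ gives the probability of acting at each sample. Its regret is
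$$r_c(\phi,\pi)=\sum_xP_\pi(x)\big[(c-q_\pi(x))_+\,\phi(x)+(q_\pi(x)-c)_+\,(1-\phi(x))\big].\tag{1}$$
Put $V_c=\min_\phi\sup_\pi r_c(\phi,\pi)$. Both $r_c$ and $V_c$ are 1-Lipschitz in $c$. Every two-action problem without a dominant action is a threshold problem, up to scaling and adding a function of the state.

**Lemma 2.2** (reduction to thresholds; cf. [3, 4]). *Let $M=2$.*

(a) $V=\max_cV_c$.

(b) *Suppose that, for every $c$ and $\pi$, both tests $\Pr(b(x)>c)$ and $\Pr(b(x)\ge c)$ have regret at most $u$ in problem $c$. Then $R_A(b_A,\pi)\le u$ for all $\pi$ and all $\|A\|\le1$.*

*Proof.* Regard actions as affine functions of $q\in[0,1]$. List those that are optimal somewhere as $a_0,\dots,a_m$, by increasing slope. Then $a_j-a_{j-1}=g_j(q-c_j)$ with $g_j>0$, $\sum g_j\le1$ and $0\le c_1\le\dots\le c_m\le1$. Moreover $G_A=a_0+\sum g_j(q-c_j)_+$. For any tests $\phi_j$, the payoff
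$$a_0+\sum_jg_j\,\phi_j(x)\,(q-c_j)\tag{2}$$
therefore has regret $\sum_jg_jr_{c_j}(\phi_j,\pi)$. The rule $b_A$ has this form, with each $\phi_j$ one of the two tests in (b) at $c_j$. This proves (b).

For (a), take each $\phi_j$ minimax. The function (2) lies below $G_A$, and its slope lies between those of $a_0$ and $a_m$. The mixture of consecutive actions with the same slope touches $G_A$, so it dominates (2). Hence $V\le\max_cV_c$. The reverse inequality is immediate. □

**2.3. Building classes of experiments.** Both lower bounds start with $n=1$. We specify $P_\pi(x)$ and $q_\pi(x)$ on a set of *shared signals*, subject to
$$\sum_{x\text{ shared}}P_\pi(x)q_\pi(x)\le\mu\quad\text{coordinatewise}.\tag{3}$$
The remaining mass goes to a *private signal* emitted by $\pi$ alone. This defines an experiment with prior $\mu$. On a private signal the DM can copy the oracle.

**Lemma 2.3** (from one signal to $n$). *Let $\Pi$ be finite, with values $V,U$ at sample size 1. For every $n\ge1$, $0<\lambda\le\frac13$ and $\gamma>0$, there is a finite class with the same prior whose values at sample size $n$ satisfy $V'\le\lambda V+\gamma$ and $U'\ge\lambda U$.*

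*Proof.* Choose $p$ with $np(1-p)^{n-1}=\lambda$. This is possible because the left side is at least $1/e$ at $p=1/n$. Fix an integer $L\ge|\Pi|/\gamma$.

The new experiments are the pairs $(\pi,l)$ with $1\le l\le L$. With probability $1-p$, independently of the state, $(\pi,l)$ emits a blank. Otherwise it emits a signal of $\pi$ together with a label vector in $\{1,\dots,L\}^\Pi$. Coordinate $\pi$ of this vector equals $l$, and the other coordinates are independent and uniform.

Suppose the DM knows her problem. On an all-blank sample she uses the prior and has no regret. With exactly one non-blank signal, an event of probability $\lambda$, she uses her minimax rule for $\Pi$. With two or more, she identifies the experiment by a coordinate on which the first two label vectors agree. This fails with probability at most $|\Pi|/L$, and then costs at most 1 by Lemma 2.1. Thus $V'\le\lambda V+\gamma$.

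Conversely, a belief rule for the new class yields one for $\Pi$: attach uniform labels to the observed signal and place it at a uniform position among $n-1$ blanks. This reproduces the law of the state and sample under $(\pi,l)$ with $l$ uniform, given exactly one non-blank signal. The oracle's posterior is the same. Regret is nonnegative on all other samples, so $U'\ge\lambda U$. □

## 3. Ordered experiments: no price

Let $M=2$, and write $\pi_\theta(x)$ for the probability of the sample $x$ in state $\theta$. Call $\Pi$ *ordered* if there are a numbering $1,\dots,m$ of the samples and a full-support distribution $\rho$ such that, for every $\pi\in\Pi$, $\pi_1/\rho$ is nondecreasing and $\pi_0/\rho$ is nonincreasing.

In the *symmetric binary model* of [1, 2], each signal equals the state with an unknown probability in $[\frac12,1]$, called the precision. This class is ordered: number the samples by their count of ones and take $\rho$ uniform.

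**Theorem 3.1.** *Let $M=2$, with any prior and any $n$.*

(a) *If $\Pi$ is ordered, one belief rule has worst-case regret $V_c$ in every threshold problem $c$. Consequently $U=V$.*

(b) *In the symmetric binary model, for every $c$, Nature has an optimal mixture supported on $\{\frac12,\pi^*\}$ for some precision $\pi^*$.*

*Proof.* (a) For $z\in[0,m]$ define the cutoff test $\phi_z(x)=\min\{1,(x-z)_+\}$. Given a test $\phi$, choose $z$ so that $\phi_z-\phi$ has $\rho$-mean zero. This difference changes sign at most once, from negative to positive. Its mean is therefore nonnegative under every $\pi_1$ and nonpositive under every $\pi_0$. So $\phi_z$ is at least as good as $\phi$ against every experiment.

Since $q_\pi$ is nondecreasing on the support of $P_\pi$, at most one of the two terms in (1) has a nonzero sum when $\phi=\phi_z$. Let $F_c(z)$ and $H_c(z)$ be the suprema over $\pi$ of the first and second sums. The worst-case regret of $\phi_z$ is then $\max\{F_c(z),H_c(z)\}$.

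Both functions are continuous in $z$, with $H_c(0)=F_c(m)=0$. The function $F$ is nonincreasing in $z$ and nondecreasing in $c$, and $H$ has the opposite monotonicities. Hence
$$z(c)=\min\{z:F_c(z)\le H_c(z)\}$$
is nondecreasing, and $F_c(z(c))=H_c(z(c))=V_c$.

Let $W$ be uniform on $(0,1)$ and put $b(x)=\sup\{c\in[0,1]:\phi_{z(c)}(x)>W\}$, with $\sup\emptyset=0$. For $c<1$, $\Pr(b(x)>c)$ is the right limit of $\phi_{z(\cdot)}(x)$ at $c$. For $c>0$, $\Pr(b(x)\ge c)$ is the left limit. By continuity, both tests have regret at most $V_c$. The two remaining tests always act at $c=0$ and never act at $c=1$, so they have no regret. Lemma 2.2 gives $U=V$.

(b) Relabelling states and signals if necessary, assume $c\ge\mu$. We may also assume $V_c>0$. On the lower half of the samples $q_\pi\le\mu$, so $H_c(m/2)=0$ and $z(c)>m/2$. On the upper half $\pi_0\le\min\{\rho,\pi_1\}$, so
$$P_\pi\cdot(c-q_\pi)=c(1-\mu)\pi_0-(1-c)\mu\pi_1\le(c-\mu)\rho,$$
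with equality at precision $\frac12$. Thus $\frac12$ attains $F_c(z(c))$. By compactness, some $\pi^*$ attains $H_c(z(c))$. Every cutoff, and hence every test, has regret at least $V_c$ against one of these two experiments. The minimax theorem supplies the mixture. □

**Corollary 3.2** (the restricted game). *Take the uniform prior and the precisions $\{\frac12,1\}$, and put $\beta_n=2^{(n-1)/2}$. Then $U=V=1/(4(1+\beta_n)^2)$. The supremum of the regret of the quadratic minimax rule, over threshold problems and these two experiments, is at least $\frac12\sqrt V$.*

*Proof.* By symmetry and continuity, consider $\frac12<c<1$. Abstaining is optimal under both experiments except at the all-ones sample. Acting there with probability $\phi$ gives the two regrets $2^{-n}(c-\frac12)\phi$ and $\frac12(1-c)(1-\phi)$. Hence
$$\frac1{V_c}=\frac{2^n}{c-\frac12}+\frac2{1-c},$$
whose minimum is $4(1+\beta_n)^2$. By [1, Proposition 3.1], the quadratic minimax belief at that sample is $1-\frac1{2(1+\beta_n)}=1-\sqrt V$. As $c$ decreases to this number, the regret at precision 1 tends to $\frac12\sqrt V$. □

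## 4. Two states: the sharp logarithmic price

**4.1. The theorem.**

**Theorem 4.1.** *Let $M=2$, $n\ge1$ and $0<v\le1$.*

(a) *For every prior and every class with $V\le v$,*
$$U\le\frac v2\log_3\frac1v+3v.$$

(b) *Under the uniform prior there is a finite class with $V\le v$ and*
$$U\ge\frac v2\log_3\frac1v-2v.$$

The leading constant comes from the following inequality.

**Lemma 4.2.** *Let $\delta>0$ and $k(t)=1/\max\{|t|,\delta/9\}$. Suppose $q+\delta\le c\le c'\le q'-\delta$, where $c'-c$ is either zero or at least $\delta$. Then*
$$I:=\int_q^{q'}\min\Big\{k(y-c)\frac{y-q}{c-q},\ k(y-c')\frac{q'-y}{q'-c'}\Big\}\,dy\ \ge\ 4\ln3.$$

*Proof.* If $c=c'$, then $I\ge2\int_0^\delta k(t)(1-t/\delta)\,dt=2\ln9+\frac19$.

Now let $h=c'-c\ge\delta$. When $|y-c|\le\delta/9$, the first entry of the minimum is at least $8/\delta$. The second equals $\frac1{c'-y}+\frac1{q'-c'}$, which is less than $8/\delta$. The same holds near $c'$ with the entries exchanged. We may therefore replace $k(t)$ by $1/|t|$ without changing $I$.

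Put $s=h/(c-q)$ and $s'=h/(q'-c')$. Translating and rescaling gives
$$I=\int_{\mathbb R}\min\Big\{\frac{(1+sy)_+}{|y|},\ \frac{(1+s'(1-y))_+}{|1-y|}\Big\}\,dy.$$
On $(0,1)$ the entries are $\frac1y+s$ and $\frac1{1-y}+s'$. They cross once, at a point $w$, and this interval contributes
$$-\ln\big(w(1-w)\big)+s(1-w)+s'w.$$
At $y=-t<0$ the entries are $(\frac1t-s)_+$ and $\frac1{1+t}+s'$. They cross at the point $t=z$ defined by $\frac1{z(1+z)}=s+s'$. The negative half-line contributes
$$\ln\frac{1+z}z+(s+s')z-1-\ln s.$$
The half-line $y>1$ contributes the same expression with $\ln s'$ in place of $\ln s$. Adding,
$$I=\ln\frac{(1+z)^2}{z^2w(1-w)}-2+\big[s(1-w+2z)-\ln s\big]+\big[s'(w+2z)-\ln s'\big].$$
Apply $su-\ln s\ge1+\ln u$ to both brackets, and then use $w(1-w)\le\frac14$:
$$I\ge\ln\Big[\frac{(1+z)^2}{z^2}\Big(1+\frac{2z+4z^2}{w(1-w)}\Big)\Big]\ge2\ln\Big(5+4z+\frac1z\Big)\ge2\ln9.\qquad\square$$

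Equality holds when $s=s'=\frac23$, that is, when $q=c-\frac32h$ and $q'=c'+\frac32h$.

**4.2. The upper bound.**

*Proof of Theorem 4.1(a). Step 1: discretisation.* Let $N=\lceil1/v\rceil\le2/v$ and $\delta=1/N\le v$. Restrict beliefs to the midpoints $\delta/2,3\delta/2,\dots,1-\delta/2$. For a grid point $c\in\{0,\delta,\dots,1\}$ define
$$\ell_c(b,q)=(c-q)\mathbf 1\{q\le c-\delta,\ b>c\}+(q-c)\mathbf 1\{q\ge c+\delta,\ b<c\}.$$
Let $U_0$ be the minimum, over randomised midpoint rules, of $\sup_{c,\pi}\mathbb E_\pi\,\ell_c(b(x),q_\pi(x))$.

In any threshold problem $y$, with either resolution of ties, a midpoint belief leads the DM to act exactly when $b>c$, for a grid point $c$ within $\delta/2$ of $y$. Moving the threshold changes regret by at most $\delta/2$, and the truncation in $\ell_c$ omits at most $\delta$. Lemma 2.2(b) gives
$$U\le U_0+\tfrac32v.\tag{4}$$

By the minimax theorem, to bound $U_0$ it suffices to bound the least expected loss against any finite mixture of pairs $(c_i,\pi_i)$. Fix such a mixture, with weights $w_i$, and call its least expected loss $B$.

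*Step 2: a matching.* Fix a sample $x$, and write
$$q_i=q_{\pi_i}(x),\qquad m_i=w_iP_{\pi_i}(x)\,|q_i-c_i|,$$
omitting indices with $P_{\pi_i}(x)=0$. Call $i$ *low* if $q_i\le c_i-\delta$ and *high* if $q_i\ge c_i+\delta$. A belief $b$ pays $m_i$ for each low index with $c_i<b$, and $m_j$ for each high index with $c_j>b$. Let $B(x)$ be the least total payment, so that $B=\sum_xB(x)$.

Join a low $i$ to a high $j$ whenever $c_i\le c_j$. Outside any vertex cover of this bipartite graph, every high threshold is strictly below every low threshold. Low thresholds are at least $\delta$ and high thresholds are at most $1-\delta$. Some midpoint belief therefore pays only for indices in the cover. So every cover has $m$-weight at least $B(x)$. By max-flow min-cut, there are edge weights $f_{ij}\ge0$ with
$$\sum_jf_{ij}\le m_i,\qquad\sum_if_{ij}\le m_j,\qquad\sum_{i,j}f_{ij}\ge B(x).$$

*Step 3: charging the matching.* For $y\in[0,1]$ put
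$$S_-(x,y)=\sum_iw_ik(y-c_i)P_{\pi_i}(x)(y-q_i)_+,\qquad S_+(x,y)=\sum_iw_ik(y-c_i)P_{\pi_i}(x)(q_i-y)_+.$$
The minimax test for problem $y$ has regret at most $v$ against every $\pi_i$. Summing these inequalities with weights $w_ik(y-c_i)$ gives
$$\sum_x\min\{S_-(x,y),S_+(x,y)\}\le v\sum_iw_ik(y-c_i).\tag{5}$$
On the other hand, the constraints on $f$ give
$$\min\{S_-,S_+\}\ge\sum_{i,j}f_{ij}\min\Big\{k(y-c_i)\frac{(y-q_i)_+}{c_i-q_i},\ k(y-c_j)\frac{(q_j-y)_+}{q_j-c_j}\Big\}.$$
Every edge satisfies the hypotheses of Lemma 4.2, and $[q_i,q_j]\subset[0,1]$. Integrating (5) over $[0,1]$ therefore yields
$$4\ln3\cdot B\le v\int_{-1/2}^{1/2}k(t)\,dt=2v\Big(1+\ln\frac{9N}2\Big)\le2v\Big(1+\ln\frac9v\Big).$$
Hence $U_0\le\frac v2\log_3\frac1v+\frac32v$, and (4) finishes the proof. □

**4.3. The lower bound.** The construction repeats the equality case of Lemma 4.2 at every ternary scale.

*Proof of Theorem 4.1(b).* Fix $J\ge1$, let $N=3^J$, and begin with one signal. There are $N$ experiments $i=0,\dots,N-1$, with associated thresholds $c_i=\frac14+\frac i{2N}$. For $0\le j<J$ put
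$$h_j=\frac{3^j}{2N},\qquad p_j=\frac{3^{-j}}6,\qquad\text{so that}\quad p_jh_j=\frac1{12N}.$$
Every pair $i<i'$ with $i'-i=3^j$ has a shared signal, which these two experiments each emit with probability $p_j$. Its posterior is $c_i-\frac32h_j$ under $i$ and $c_{i'}+\frac32h_j$ under $i'$. These numbers lie in $[0,1]$ because $h_j\le\frac16$. Each experiment gives its shared signals total probability at most $2\sum_jp_j\le\frac12$, so (3) holds.

*A known problem.* In problem $y$, at the signal of a pair $i<i'$ of scale $j$, let the DM act exactly when
$$y<c_i-\tfrac12h_j\qquad\text{or}\qquad|y-c_{i'}|<\tfrac12h_j.$$
Since $V_y$ is continuous, we may ignore the finitely many boundary values of $y$.

An experiment $i$, whether it is the lower or the upper member of its pair, then incurs regret at scale $j$ only if
$$\tfrac12h_j<|y-c_i|<\tfrac32h_j.$$
This holds for at most one $j$. At that scale its conditional regret is $\frac32h_j+(y-c_i)$ as lower member and $\frac32h_j-(y-c_i)$ as upper member. Its total regret is at most $3p_jh_j$. By Lemma 2.2(a), $V\le1/(4N)$.

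*A single belief.* Evaluate experiment $i$ in problem $c_i$. At the signal of a pair $i<i'$, every belief satisfies $b>c_i$ or $b<c_{i'}$. So that signal contributes at least $\frac32p_jh_j=1/(8N)$ to the sum of the $N$ regrets. There are $\sum_j(N-3^j)\ge N(J-\frac12)$ shared signals. Averaging over $i$ gives $U\ge(J-\frac12)/(8N)$.

*Choice of parameters.* Let $J$ be the largest integer with $3^J\le1/(12v)$. Then $J-\frac12>\log_3\frac1v-4$. If $J\le0$, the asserted bound is negative and a single experiment suffices. Otherwise apply Lemma 2.3 with $\lambda$ slightly below $4Nv$ and $\gamma$ small. This gives $V'\le v$, and a lower bound on $U'$ arbitrarily close to $\frac v2(J-\frac12)$. □

**4.4. A guarantee for each threshold.** With a worse constant, an explicit rule adapts to the difficulty of each threshold problem. Combining threshold predictors hierarchically is an idea of Gibbs and Tibshirani [12], who use labelled data to resolve their disagreements. No such data are available here.

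**Proposition 4.3.** *Let $M=2$. For every class and every integer $N\ge2$, some belief rule has worst-case regret at most $4(1+\log_2N)(V_c+1/N)$ in every threshold problem $c$.*

*Proof.* Give each interior grid point $y\in\{1/N,\dots,1-1/N\}$ a rank, namely $V_y$ rounded up to an integer power of two, or 0 if $V_y=0$. Build a binary search tree by always taking as root a median of the points of least rank. The DM descends the tree, running the minimax test at each node and moving right when it says to act. She reports the midpoint of the grid interval she reaches.

Suppose she ends above an interior grid point $c$ while $q<c$. Then she moved right at some $y\ge c$ on the path from the root to $c$, and that mistake costs $y-q\ge c-q$ in problem $y$. The opposite mistake is symmetric. Her regret at $c$ is thus at most the sum of $V_y$ along the path.

Ranks are nondecreasing along the path, and each occurs at most $1+\log_2N$ times. The sum is therefore at most $4(1+\log_2N)V_c$. Her regret at $c=0,1$ is zero, and rounding as in Step 1 handles the other thresholds. □

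## 5. Three or more states: the square root is unavoidable

**5.1. The theorem.**

**Theorem 5.1.** (a) *For every $M$, $n$, prior and class, $U\le\min\{1,\sqrt{2V\ln(M+1)}\}$.*

(b) *There is an absolute constant $\kappa>0$ with the following property. For every $M\ge3$, $n\ge1$ and $0<v\le1$, under the uniform prior, some finite class has $V\le v$ and $U\ge\kappa\min\{1,\sqrt{v\ln M}\}$.*

*Proof of (a).* For a belief $b$ put $\tilde b_\theta=\frac12(b_\theta+1/M)$, and define the action
$$a^b_\theta=\ln\tilde b_\theta+\frac1M\sum_{\theta'}\ln\tilde b_{\theta'}.$$
By Pinsker's inequality,
$$\langle a^q-a^b,q\rangle=2\,\mathrm{KL}(\tilde q\,\|\,\tilde b)\ge\mathrm{TV}(q,b)^2.$$
Any finite set of these actions has stakes at most $2\ln(M+1)$. Given $\gamma>0$, take the actions indexed by a sufficiently fine finite net of beliefs. A minimax rule for this problem chooses a random belief $b(x)$ with
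$$\sup_\pi\mathbb E_\pi\,\mathrm{TV}(q_\pi(x),b(x))^2\le2V\ln(M+1)+\gamma.$$
Apply Lemma 2.1 and the Cauchy–Schwarz inequality, and let $\gamma\to0$. Lemma 2.1 also gives $U\le1$. □

The rest of this section proves (b). On a first reading one may take $T=1$, which is the case of three states.

**5.2. The construction.** Let $T\ge1$ be the largest integer with $T^23^T\le M$, so that $\ln M\lesssim T$. Put $K=T^2$ and fix $0<\varepsilon\le1/100$. We begin with one signal.

*States.* Let $\Omega=\{1,\dots,K\}\times\{1,2,3\}^T$. Its elements consist of a *block* $k$ and digits $\sigma_1,\dots,\sigma_T$. Partition $\Theta$ into groups indexed by $\Omega$, each of prior mass at least $1/(2|\Omega|)$. Distributions on $\Omega$ are extended uniformly within groups, and payoffs on $\Omega$ are extended constantly.

Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be the vertices of an equilateral triangle whose inscribed circle is the unit circle. A *cell* $C$ of level $t\in\{1,\dots,T\}$ is a subset of $\Omega$ obtained by fixing $k,\sigma_1,\dots,\sigma_{t-1}$.

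For $z$ in the triangle, let $q(C,z)$ be the distribution on $C$ under which $\omega_{\sigma_t}$ has mean $z$ and the later digits are independent and uniform. It is affine in $z$. It is uniform on $C$ at $z=0$, and at most twice uniform when $|z|\le1$.

*Types, directions and strips.* A *type* is a map $\tau:\{1,\dots,K\}\to\{1,\dots,T\}$. It defines a partition $\mathcal P_\tau$ of $\Omega$, consisting of the level-$\tau(k)$ cells of each block $k$.

For $j=1,2,3$, let $\Xi_j$ consist of the $T$ unit vectors at angles $120j+15d/T$ degrees, $d=1,\dots,T$. Let $\Xi$ be the union of these three families. Any three vectors, one from each family, positively span the plane.

Let $Z=\{z\in\varepsilon\mathbb Z^2:|z|\le\frac14\}$ and $\mathcal I=\{i\in\mathbb Z:|i|\le\frac1{4\varepsilon}+1\}$. For each $\xi\in\Xi$, the strips
$$Z(\xi,i)=\{z\in Z:\ i\varepsilon\le\langle\xi,z\rangle<(i+1)\varepsilon\},\qquad i\in\mathcal I,$$
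partition $Z$. Each strip has at most $2/\varepsilon$ points. Indeed, one coordinate of $\xi$ has modulus at least $1/\sqrt2$, so each grid line in that coordinate direction meets the strip at most twice. At most $1/\varepsilon$ such lines meet $Z$.

*Experiments and signals.* The experiments are the triples $(\tau,\xi,i)$. A shared signal is a tuple
$$x=\big(C,\ z,\ (\tau_j,\xi_j)_{j=1,2,3}\big),\qquad z\in Z,\quad\xi_j\in\Xi_j,\quad C\in\mathcal P_{\tau_1}\cap\mathcal P_{\tau_2}\cap\mathcal P_{\tau_3}.$$
Its three *owners* are the experiments $(\tau_j,\xi_j,i_j)$ with $z\in Z(\xi_j,i_j)$. Only they emit $x$, each with probability
$$p(x)=\frac\varepsilon8\,\frac{|C|}{|\Omega|}\,T^{-2K}.$$
The posterior of owner $j$ is $q(C,z+3\varepsilon\xi_j)$.

Equivalently, $(\tau,\xi,i)$ gives each pair $(C,z)\in\mathcal P_\tau\times Z(\xi,i)$ probability $\frac\varepsilon8|C|/|\Omega|$. It then draws the types and directions of the other two owners independently and uniformly from the admissible ones. The shared signals put mass at most $\frac2\varepsilon\cdot\frac\varepsilon8\cdot\frac2{|\Omega|}=\frac1{2|\Omega|}$ on each group, so (3) holds.

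**5.3. No belief serves all three owners.**

**Lemma 5.2.** *This class has $U\gtrsim\varepsilon$.*

*Proof.* Associate the following problem with the experiment $(\tau,\xi,i)$. The DM may abstain, which pays 0, or bet on one cell $C\in\mathcal P_\tau$. A bet on a cell of level $t$ pays
$$\mathbf 1_C\cdot\big(\langle\xi,\omega_{\sigma_t}\rangle-(i+1)\varepsilon\big)-\varepsilon.$$
All payoffs lie in $[-3,3]$, so the stakes are at most 12.

Consider a shared signal with cell $C$ and point $z$. For each owner, in its own problem and under its own posterior, betting on $C$ pays at least $\varepsilon$. Every other action pays at most 0.

Suppose that some belief made betting on $C$ a best reply in all three problems. It would give $C$ positive probability, and its conditional mean $y$ of $\omega_{\sigma_t}$ given $C$ would satisfy
$$\langle\xi_j,y\rangle>(i_j+1)\varepsilon>\langle\xi_j,z\rangle,\qquad j=1,2,3.$$
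This is impossible, because the $\xi_j$ positively span the plane.

For any belief rule, the sum of the regrets of all experiments in their own problems is therefore at least $\varepsilon\sum_xp(x)$. Counting the shared mass by owners gives
$$3\sum_xp(x)=\frac{|\Pi|}{|\mathcal I|}\cdot\frac\varepsilon8\,|Z|.$$
The average regret is thus at least $\varepsilon^2|Z|/(24|\mathcal I|)\gtrsim\varepsilon$. Dividing all payoffs by 12 proves the claim. □

**5.4. Every single problem is easy.** We first record three facts about convex functions in the plane. Write $\xi^\perp$ for a unit vector perpendicular to $\xi$, and $D(z,r)$ for the closed disc of radius $r$ about $z$.

**Lemma 5.3.** *Let $g$ be smooth and convex on $\mathbb R^2$. For $z\in Z$ put*
$$J=\frac13\sum_jg(\omega_j)-g(0),\qquad Q_z=\int_{D(z,18\varepsilon)}\nabla^2g,\qquad Q_z[\xi]=\langle\xi^\perp,Q_z\xi^\perp\rangle.$$

(a) *If $y,y'\in D(z,3\varepsilon)$, then $g(y')+g(2y-y')-2g(y)\le\operatorname{tr}Q_z$.*

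(b) *For every strip, $\sum_{z\in Z(\xi,i)}Q_z[\xi]\lesssim\varepsilon J$.*

(c) *Let $\xi_*$ minimise $Q_z[\cdot]$ over $\Xi$. Then $\operatorname{tr}Q_z\le8Q_z[\xi]$ for $\xi\in\Xi$ outside the family of $\xi_*$, and $\operatorname{tr}Q_z\le64T^2Q_z[\xi]$ for every $\xi\in\Xi\setminus\{\xi_*\}$.*

*Proof.* Subtracting an affine function from $g$ changes none of these quantities.

(a) Subtract the tangent plane at $z$, so that $g\ge0$ and $g(z)=0$. The mean $m(r)$ of $g$ on the circle of radius $r$ about $z$ is convex in $r$ and vanishes at 0. For $r=18\varepsilon$, Green's formula gives
$$m(r)\le rm'(r)=\frac1{2\pi}\operatorname{tr}Q_z\le\frac16\operatorname{tr}Q_z.$$
Since $g$ is nonnegative and subharmonic, the Poisson kernel bound gives $g\le3m(r)$ on $D(z,r/2)$. Both $y'$ and $2y-y'$ lie in that disc.

(b) Subtract the tangent plane at 0. Then $0\le g\le3J$ on the triangle, which contains the unit disc. Convexity gives $|\nabla g|\le6J$ on $D(0,\frac12)$. The second derivative along any chord of that disc therefore integrates to at most $12J$. The discs $D(z,18\varepsilon)$, $z\in Z(\xi,i)$, lie in $D(0,\frac12)$ and in a band of width $37\varepsilon$ parallel to $\xi^\perp$. They cover each point at most $37^2$ times. Integrate along the chords in this band.

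(c) For unit vectors $e,e'$ at angle $\varphi$, the least eigenvalue of $ee^\top+e'e'^\top$ is $1-|\cos\varphi|\ge\frac12\sin^2\varphi$. Take $\varphi$ to be the angle between $\xi$ and $\xi_*$. Since $Q_z$ is positive semidefinite,
$$\operatorname{tr}Q_z\le\frac{2(Q_z[\xi]+Q_z[\xi_*])}{\sin^2\varphi}\le\frac{4Q_z[\xi]}{\sin^2\varphi}.$$
For different families $|\sin\varphi|\ge1/\sqrt2$. For distinct members of one family, $|\sin\varphi|\ge\sin(15^\circ/T)\ge1/(4T)$. □

Part (b) limits the curvature along an experiment's own strip. Part (c) says that at each point this controls the total curvature in all but one direction.

**Lemma 5.4.** *This class has $V\lesssim\varepsilon^2/T$.*

*Proof.* Fix $A$ with $\|A\|\le1$, and let $\gamma>0$. Mollifying $G_A$ gives a smooth convex $G$ with $|G-G_A|\le\gamma$ and gradient in $\operatorname{conv}A$. For each cell $C$, apply Lemma 5.3 to $g(z)=G(q(C,z))$, with $q(C,\cdot)$ extended affinely to the plane. Call the resulting quantities $J_C$ and $Q_{C,z}$.

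*Step 1: most types meet little curvature.* Let $J_{k,t}\ge0$ be the average of $J_C$ over the level-$t$ cells of block $k$. The sum over $t$ telescopes. It equals the average of $G$ over the point masses of the block, minus $G$ at their barycentre. This is an average of Bregman divergences of $G$ between probability vectors, each at most $\|A\|$ as in Lemma 2.1. Hence $\sum_tJ_{k,t}\le1$.

Define the load of a type by
$$L(\tau)=\sum_{C\in\mathcal P_\tau}\frac{|C|}{|\Omega|}J_C=\frac1K\sum_kJ_{k,\tau(k)}\le1.$$
Call $\tau$ *heavy* if $L(\tau)>2/T$.

For uniform $\tau$, the variable $KL(\tau)$ is a sum of independent variables in $[0,1]$, with mean at most $K/T=T$. Thus $\mathbb E\,2^{KL(\tau)}\le e^T$, and $\tau$ is heavy with probability at most $(e/4)^T$. Conditional on a prescribed value of one coordinate $\tau(k)$, this probability is at most
$$\eta=T(e/4)^T,\qquad\text{and}\qquad T^2\eta\lesssim1/T.$$

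*Step 2: the rule.* For each $(C,z)$ fix a minimiser $\xi_*\in\Xi_{j_*}$ of $Q_{C,z}[\cdot]$. To *serve* an owner means to play a best reply to its posterior. At a shared signal, the DM proceeds as follows:

- if $\xi_{j_*}\ne\xi_*$ and some owner has a heavy type, she serves the first such owner;
- otherwise she serves owner $j_*$.

The served owner has no regret. By Lemmas 2.1 and 5.3(a), each other owner has conditional regret at most $\operatorname{tr}Q_{C,z}+4\gamma$.

*Step 3: the regret of one experiment.* Fix $(\tau,\xi,i)$ and one of its pairs $(C,z)$, and average over the other two owners. There are three cases.

- If $\xi=\xi_*$, the experiment is always served.
- If $\xi\in\Xi_{j_*}\setminus\{\xi_*\}$, it is unserved only when another owner is heavy. This has probability at most $2\eta$. Here $\operatorname{tr}Q_{C,z}\le64T^2Q_{C,z}[\xi]$.
- If $\xi\notin\Xi_{j_*}$, then $\operatorname{tr}Q_{C,z}\le8Q_{C,z}[\xi]$. If in addition $\tau$ is heavy, the experiment is unserved only when $\xi_{j_*}=\xi_*$ or another owner is heavy. This has probability at most $1/T+2\eta$.

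In every case its expected regret given $(C,z)$ is at most $\chi(\tau)Q_{C,z}[\xi]+4\gamma$, where
$$\chi(\tau)=128T^2\eta+\begin{cases}8/T&\text{if $\tau$ is heavy},\\ 8&\text{otherwise}.\end{cases}$$
For both kinds of type, $\chi(\tau)L(\tau)\lesssim1/T$. By Lemma 5.3(b), the total regret is at most $4\gamma$ plus
$$\frac\varepsilon8\,\chi(\tau)\sum_{C\in\mathcal P_\tau}\frac{|C|}{|\Omega|}\sum_{z\in Z(\xi,i)}Q_{C,z}[\xi]\ \lesssim\ \varepsilon^2\chi(\tau)L(\tau)\ \lesssim\ \frac{\varepsilon^2}T.$$
Since $\gamma$ was arbitrary, the lemma follows. □

*Proof of Theorem 5.1(b).* Let $C_0$ be the constant in Lemma 5.4, and take $\varepsilon=\min\{1/100,\sqrt{vT/C_0}\}$. Then $V\le v$. Lemma 5.2 and $\ln M\lesssim T$ give $U\gtrsim\min\{1,\sqrt{v\ln M}\}$. Apply Lemma 2.3 with $\lambda=\frac13$ and $\gamma=v/2$. □

## 6. What is not claimed

**Small signal sets.** The signal sets in the lower bounds are large and depend on $v$ and $M$. The worst-case price for a fixed signal set is not determined.

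**Each problem's own value.** The main benchmark is $V$, the largest minimax regret among problems with unit stakes. Comparisons with each problem's own value are proved only for two states and two actions. In particular, Theorem 3.1(b) does not address the two-point conjecture of [2] for quadratic loss.

**Deterministic beliefs.** The exact statements for two states allow randomisation. Replacing a random belief by a median at most doubles the regret in every threshold problem. So the order in Theorem 4.1 persists for deterministic rules, but their sharp constant is not determined. Theorem 5.1 holds unchanged for deterministic rules: in the proof of (a), replace the belief by its mean.

**Prior work.** Regret against a Bayesian who knows the information structure is also the criterion in robust forecast aggregation [8], where the loss is fixed. Serving many losses with one forecast is the subject of omniprediction [9] and U-calibration [10].

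The closest results we know are those of Okoroafor, Kleinberg and Kim [11] and of Gibbs and Tibshirani [12]. For binary outcomes, they obtain the single-loss learning rate simultaneously for all bounded proper losses, up to logarithmic factors. Extensions to subgroups and to several outcomes are studied in [13, 14]. In those models the learner receives labelled data, and the question is how quickly its error vanishes. Here the DM never observes the state, and the gap between $U$ and $V$ arises from the ambiguity about the experiment.

The factor $\sqrt{\ln M}$ has a precedent in Neyman's bound on the variation of martingales of probabilities [15]. That work suggested both the entropy potential in Theorem 5.1(a) and the device of spreading curvature over about $\ln M$ levels.

## 7. Verification

The proofs use no numerical computation and, unlike those of [1], have not been checked in a proof assistant. The external tools are the minimax theorem, max-flow min-cut, Pinsker's inequality, Green's formula and the Poisson kernel bound. Corollary 3.2 also uses the rule from [1, Proposition 3.1]. Theorems 3.1, 4.1 and 5.1 use no result of [1] or [2].
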